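\documentclass[11pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}
\newtheorem{Assumptions}[Thm]{Assumptions}
\setlist[enumerate]{label=(\roman*), topsep=3pt, itemsep=1pt, parsep=2pt}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sT}{\mathscr{T}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hY}{\widehat{Y}}
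\newcommand{\hpi}{\hat{\pi}}
\newcommand{\vt}{\vartheta}
\newcommand{\sint}{\stackrel{\mbox{\tiny$\bullet$}}{}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\numberwithin{equation}{section}

\begin{document}

\title{Marginal Utility-Based Prices and Duality\\ without an Optimal Martingale Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study utility maximization on the half-line for nonnegative semimartingale prices admitting an equivalent martingale measure. The value of the mass lost by a supermartingale deflator is computed from its Doob--Meyer decomposition and a superhedging price. For random endowments of linear growth with positive subhedging price and finite maximal utility, this gives an attained dual problem without finitely additive measures, and determines all marginal utility-based prices of claims of linear growth. For power utility, a cash endowment and an exponential L\'evy model whose jump measure has full support, the bid and ask prices of standard European options are obtained from the L\'evy triplet, whether or not the $q$-optimal martingale measure exists.
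\end{abstract}

\section{Introduction}

A basic question in an incomplete market is at which price an investor would neither buy nor sell a given claim. This \emph{marginal utility-based price} goes back to Davis~\cite{Davis}. If the dual of the utility maximization problem is solved by a martingale measure, the price is the expectation under that measure. For utility functions on the half-line, however, the dual optimizer is in general only a supermartingale (Kramkov and Schachermayer~\cite{KS}), and then there may be a whole interval of prices (Hugonnier et al.~\cite{HKS}). With a random endowment, the dual problem is posed over finitely additive measures, whose singular parts come from a compactness argument (Cvitani\'c et al.~\cite{CSW}). Larsen et al.~\cite{LSZ} identified the prices with the values of these finitely additive optimizers, and computed the endpoints of the interval when the relevant claims have a pointwise smallest superhedge. The difficulty is present in everyday models: the solution of the power utility problem for exponential L\'evy processes by Nutz~\cite{Nutz} shows that the dual optimizer loses mass when the requirement of positive wealth prevents the investor from scaling up the portfolio.

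We compute the value of the lost mass. The prices $S$ are arbitrary nonnegative semimartingales with an equivalent martingale measure, and claims grow at most linearly in $S_T$. To a supermartingale deflator $Y$ and a claim $H$ we attach a lower and an upper value, $\Pi_-(Y,H)$ and $\Pi_+(Y,H)$, given by a formula in the drift of $YS$ and the sub- and superhedging prices of $H$. For any strictly increasing concave utility function with conjugate $V$, and any endowment $e$ with positive subhedging price and finite maximal utility $u(e)$, we prove
\[
  u(e)=\min_{Y}\big\{E[V(Y_T)]+\Pi_-(Y,e)\big\}.
\]
The minimizers determine all marginal prices, with no condition on the structure of the superhedges. For a cash endowment and under the usual conditions on the utility function, there is a single minimizer $\hY$, and the prices of $H$ fill the interval from $\Pi_-(\hY,H)/\hY_0$ to $\Pi_+(\hY,H)/\hY_0$.

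We evaluate this interval for power utility in exponential L\'evy models whose jump measure has full support, for payoffs that are continuous homogeneous functions of the terminal prices (bank account included). The investor prices as if there were an additional \emph{crash}, which is absent from the model and destroys every asset held in the optimal portfolio. Its rate and size are read off the triplet. After the crash, the payoff is replaced by its concave or convex envelope and valued by the Black--Scholes formula. The price is unique if and only if the payoff is linear in the surviving assets. This is always so with one risky asset. With two, an ordinary put can have a bid--ask spread for an open set of drifts, although the market has no frictions.

The method is to regard positivity of terminal wealth as a constraint at all times, given by the superhedging price. There are two main difficulties. The first is to find the right functional. The mass lost at a given instant must be valued in the state to which it goes, and the model may give that state probability zero. We therefore value it by the cheapest portfolio that covers the claim against all possible jumps. The second difficulty is semicontinuity. Martingale densities have no drift, so the drift of their limit cannot be obtained by a passage to the limit. We approximate the instantaneous hedges, which are not self-financing, by finitely many self-financing ones and apply Fatou's lemma to each.

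Section~\ref{se:prelim} introduces the model and the functionals $\Pi_\pm$, and Section~\ref{se:main} contains the general results. After a change of num\'eraire in Section~\ref{se:transf}, they are proved in Section~\ref{se:proof}. L\'evy models are treated in Section~\ref{se:levy}, and Section~\ref{se:oneAsset} extends the uniqueness for one risky asset to general utility functions. The comparison with earlier work is in Section~\ref{se:lit}.

\section{Preliminaries}\label{se:prelim}

Vectors $z\in\R^{d+1}$ have coordinates $z^0,\dots,z^d$. We write $z^\top z'$ for the scalar product, $zz'$ for the coordinatewise product, and $\one=(1,\dots,1)$. The stochastic integral of $\vt\in L(S)$ is denoted by $\vt\sint S$. Stopping times have values in $[0,T]$ unless stated otherwise. For stochastic calculus we follow Jacod and Shiryaev~\cite{JS}.

\subsection{The Optimization Problem}

Let $T\in(0,\infty)$ and let $(\Omega,\cF_T,(\cF_t)_{t\in[0,T]},P)$ satisfy the usual conditions, with $\cF_0$ trivial. The market consists of a bank account $S^0\equiv1$ and $d$ risky assets whose prices are nonnegative semimartingales. We set $S=(S^0,\dots,S^d)$ and $N=\one^\top S$, and we assume throughout that
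\[
  \sM:=\{Q\sim P:\ S\mbox{ is a $Q$-martingale}\}\neq\emptyset.
\]
A \emph{wealth process} with \emph{holdings} $\vt\in L(S)$ is a process $X=\vt^\top S=X_0+\vt\sint S$; note that $X_-=\vt^\top S_-$ on $(0,T]$. It is \emph{admissible} if $X\geq-KN$ for some constant $K$. A \emph{claim} is a random variable $H$ such that $H/N_T$ is bounded.

The utility function $U:(0,\infty)\to\R$ is concave and strictly increasing. We put $U(0)=U(0+)$ and $U=-\infty$ on $(-\infty,0)$, and
\[
  V(y):=\sup_{x>0}\{U(x)-xy\},\quad y\geq0.
\]
The agent's \emph{endowment} is a claim $e$, which includes the initial capital. The maximal utility is
\[
  u(e):=\sup\big\{E[U(e+X_T)]:\ X\mbox{ admissible},\ X_0=0\big\},
\]
where an expectation is $-\infty$ if the negative part is not integrable. The set of \emph{marginal utility-based prices} of a claim $H$ is
\[
  \sP(H|e):=\big\{r\in\R:\ u(e+\alpha(H-r))\leq u(e)\mbox{ for all }\alpha\in\R\big\}.
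\]

\subsection{Deflators, Superhedging Prices, Majorants}

A \emph{deflator} is a c\`adl\`ag adapted process $Y\geq0$ such that $XY$ is a supermartingale for every wealth process $X\geq0$. The set of deflators is denoted by $\sY$. It contains the convex cone $\sZ$ of strictly positive multiples of the density processes of measures in $\sM$. For $Y\in\sY$, consider the Doob--Meyer decomposition
\[
  YS=M-B.
\]
Here $M$ is a local martingale and the components of $B$ are predictable, increasing, integrable and null at zero. We define
\[
  A:=\one^\top B,\qquad \xi:=dB/dA,\qquad \mu^Y:=P\otimes dA.
\]
Thus $\mu^Y$ is a finite measure on the predictable $\sigma$-field, and $\xi$ is a predictable process with values in the unit simplex of $\R^{d+1}$. A sequence of stopping times \emph{reduces} a process if it increases, $P[\tau_n=T]\to1$, and the process stopped at each $\tau_n$ is of class~(D). Every nonnegative supermartingale has such a sequence.

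The \emph{superhedging price} of a claim $H$ is the c\`adl\`ag version of
\[
  W^H_t:=\esssup_{Q\in\sM}E_Q[H|\cF_t].
\]
We call a predictable $\R^{d+1}$-valued process $\theta$ a \emph{majorant} of $H$ if, up to evanescence,
\[
  \theta^\top S\geq W^H\quad\mbox{and}\quad\theta^\top S_-\geq W^H_-\quad\mbox{on }(0,T].
\]
A majorant need not be self-financing. Pasting two majorants along a predictable set gives a majorant, and $K\one$ is a majorant for large $K$.

\subsection{The Value of a Claim under a Deflator}

Given $Y\in\sY$ and a claim $H$, we define under $\mu^Y$
\[
  \Phi^H:=\essinf\big\{\theta^\top\xi:\ \theta\mbox{ is a majorant of }H\big\}.
\]
If $(\tau_n)$ reduces $YN$, the \emph{upper value} of $H$ is
\begin{equation}\label{eq:Pi}
  \Pi_+(Y,H):=E[Y_TH]+E\Big[\int_0^T\Phi^H\,dA\Big]+\lim_{n\to\infty}E\big[Y_{\tau_n}W^H_{\tau_n}1_{\{\tau_n<T\}}\big],
\end{equation}
and the \emph{lower value} is $\Pi_-(Y,H):=-\Pi_+(Y,-H)$.

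One may think of $dA$ as the mass lost at a given instant, and of $\xi$ as the mean of the relative prices $S/N$ at which it arrives. Then $\Phi^H$ is the concave envelope of the superhedging price over the possible jumps, evaluated at $\xi$. The last term in~\eqref{eq:Pi} accounts for the mass that is lost when $M$ is a strict local martingale. For $Y\in\sZ$, only the first term remains.

\begin{Lemma}\label{le:basic}
The process $\Phi^H$ is bounded, and the limit in~\eqref{eq:Pi} exists in $\R$ and does not depend on $(\tau_n)$. The map $H\mapsto\Pi_+(Y,H)-E[Y_TH]$ is increasing and sublinear, and
\begin{equation}\label{eq:transl}
  \Pi_\pm(Y,H+\zeta^\top S_T)=\Pi_\pm(Y,H)+Y_0\,\zeta^\top S_0,\quad\zeta\in\R^{d+1}.
\end{equation}
\end{Lemma}

This is proved in Section~\ref{se:transf}.

\section{Main Result}\label{se:main}

We impose two conditions on the endowment.

\begin{Assumptions}\label{as:main}\hspace{1em}
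\begin{enumerate}
\item The subhedging price $\underline{e}:=\inf_{Q\in\sM}E_Q[e]$ is strictly positive.
\item $u(e)<\infty$.
\end{enumerate}
\end{Assumptions}

Since $\Pi_-(Y,\cdot)$ is concave and finite, it has the directional derivatives
\[
  D(Y,H):=\lim_{\alpha\downarrow0}\alpha^{-1}\big\{\Pi_-(Y,e+\alpha H)-\Pi_-(Y,e)\big\}.
\]

\begin{Thm}\label{th:main}
Under Assumptions~\ref{as:main},
\begin{equation}\label{eq:dual}
  u(e)=\min_{Y\in\sY}\big\{E[V(Y_T)]+\Pi_-(Y,e)\big\}.
\end{equation}
Every minimizer satisfies $Y_0>0$. If $\widehat{\sY}$ denotes the set of minimizers, then for every claim $H$,
\begin{equation}\label{eq:prices}
  \sP(H|e)=\bigcup_{Y\in\widehat{\sY}}\Big[\frac{D(Y,H)}{Y_0},\,-\frac{D(Y,-H)}{Y_0}\Big].
\end{equation}
\end{Thm}

The first consequence is a necessary and sufficient condition for optimality.

\begin{Cor}\label{co:optimality}
Let Assumptions~\ref{as:main} hold and let $X$ be admissible with holdings $\vt$, $X_0=0$ and $e+X_T\geq0$. Then $X$ attains $u(e)$ if and only if there exists $Y\in\sY$ such that
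\begin{enumerate}
\item $Y_T$ is a supergradient of $U$ at $e+X_T$,
\item $\vt^\top\xi=\Phi^{-e}$ holds $\mu^Y$-a.e.,
\item $Y(X-W^{-e})$ is of class (D).
\end{enumerate}
In that case, these $Y$ are exactly the minimizers in~\eqref{eq:dual}.
\end{Cor}

The second consequence is the price interval for a cash endowment.

\begin{Cor}\label{co:cash}
Let $e\equiv x_0>0$ and $u(x_0)<\infty$. Suppose that $U$ is differentiable and that $u(x_0)=E[U(\hX_T)]$ for a wealth process $\hX>0$ with $\hX_0=x_0$. Then
\[
  \hY_t:=E[\hX_TU'(\hX_T)|\cF_t]/\hX_t
\]
is the unique minimizer in~\eqref{eq:dual}, and for every claim $H$,
\[
  \sP(H|x_0)=\big[\,\Pi_-(\hY,H)/\hY_0,\ \Pi_+(\hY,H)/\hY_0\,\big].
\]
\end{Cor}

We call the two endpoints the \emph{bid} and the \emph{ask} price.

\begin{Remark}\label{rk:assumptions}
(a)~~Theorem~\ref{th:main} needs no smoothness of $U$, no Inada conditions and no condition on the asymptotic elasticity. It does not assert that $u(e)$ is attained. The process $\hX$ in Corollary~\ref{co:cash} exists if $U$ is also strictly concave, satisfies the Inada conditions and has asymptotic elasticity less than one \cite[Theorem~2.2]{KS}.

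(b)~~If $\underline{e}<0$, then $u(e)=-\infty$. Thus Assumption~\ref{as:main}(i) excludes only the borderline case $\underline{e}=0$ among the feasible problems.

(c)~~Bounded claims in a locally bounded market $S'$ with an equivalent local martingale measure, the setting of~\cite{LSZ}, are covered. Indeed, there is a predictable $\varphi>0$, constant between successive localizing times, such that $|\varphi\sint S'^i|\leq1$ for all $i$. The bounded prices $S^i=1+\varphi\sint S'^i$ satisfy our assumptions and generate the same stochastic integrals.
\end{Remark}

\begin{Example}\label{ex:cont}
Let $S$ be continuous. Lemma~\ref{le:drift}(ii) below, applied to $\pm\theta$ with $\theta^\top S=0$, gives $\xi=S/N$. By the optional decomposition~\eqref{eq:optDec}, $W^H$ has no upward jumps. Hence $(W^H_-/N)\one$ is a majorant and $\Phi^H=W^H_-/N$. In Corollary~\ref{co:cash}, $\hX\hY$ is a martingale, so Lemma~\ref{le:drift}(i) gives $(\hX/N)\,dA=0$ and therefore $A=0$, as is known from~\cite{LZ}. The ask price is then $\lim_nE[\hY_{\tau_n}W^H_{\tau_n}]/\hY_0$. In the L\'evy models of Section~\ref{se:levy} the situation is reversed: the third term of~\eqref{eq:Pi} vanishes and only the second can contribute.
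\end{Example}

\section{Transformation of the Model}\label{se:transf}

We divide $S$, the wealth processes and the superhedging prices by $N$, divide the claims by $N_T$, and multiply the deflators by $N$. Self-financing holdings are invariant under this change of num\'eraire (cf.~\cite{DS}). The majorants and the products $YS$, $YX$, $YW^H$ are unchanged, and hence so are $A$, $\xi$, $\Phi^H$ and $\Pi_\pm$. For statements that do not involve $U$, we may therefore assume that
\begin{equation}\label{eq:normal}
  S\mbox{ takes values in the unit simplex, i.e., }N\equiv1.
\end{equation}
We do so in this section and in Section~\ref{se:semicont}. The portfolio $\one$ now plays the role of the bank account: for $\psi\in L(S)$, the process $X=X_0+\psi\sint S$ is a wealth process with holdings
\begin{equation}\label{eq:holdings}
  \psi+(X_--\psi^\top S_-)\one.
\end{equation}

As $S$ is bounded, $\sZ$ consists of the multiples of all its equivalent local martingale densities. The optional decomposition theorem of Kramkov~\cite{Kramkov} states that $W=W^H$ has a c\`adl\`ag version, that $ZW$ is a supermartingale for all $Z\in\sZ$, and that
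\begin{equation}\label{eq:optDec}
  W=X^*-C
\end{equation}
for an admissible $X^*$ and an adapted increasing $C$ with $C_0=0$. If $\vt^*$ are the holdings of $X^*$, then $\theta^*:=\vt^*-C_-\one$ is a majorant satisfying
\begin{equation}\label{eq:thetaStar}
  \theta^{*\top}S_-=W_-,\qquad\theta^*\sint S=X^*-X^*_0.
\end{equation}
Every admissible $X$ with $X_T\geq H$ satisfies $X\geq W$, because $ZX$ is a supermartingale for $Z\in\sZ$. In particular, its holdings form a majorant.

Let $Y\in\sY$ be fixed for the rest of the section.

\begin{Lemma}\label{le:drift}
\begin{enumerate}
\item If $X$ is admissible with holdings $\vt$, then $\vt^\top\xi\in L^1(\mu^Y)$ and $XY+\int\vt^\top\xi\,dA$ is a local martingale.
\item If $\theta$ is predictable with $\theta^\top S\geq0$ and $\theta^\top S_-\geq0$, then $\theta^\top\xi\geq0$ $\mu^Y$-a.e.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i)~~Adding a constant, we may assume $X\geq0$. Let $A^X$ be the predictable increasing part of the supermartingale $XY$; it is integrable. The product rule and $X_-=\vt^\top S_-$ give
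\[
  1_{\{|\vt|\leq n\}}\sint(XY)=(\vt1_{\{|\vt|\leq n\}})\sint(YS),\quad n\geq1.
\]
Comparing the canonical decompositions, we obtain $dA^X=\vt^\top\xi\,dA$. This proves (i) and shows that $\vt^\top\xi\geq0$ whenever $X\geq0$.

(ii)~~Replacing $\theta$ by $\theta1_{\{|\theta|\leq n\}}+n^{-1}\one$, we may assume that $\theta$ is bounded and that $\theta^\top S$ and $\theta^\top S_-$ are bounded away from zero. Then $X=\cE((\theta/\theta^\top S_-)\sint S)$ is a wealth process with $X>0$ and $X_->0$. Its holdings $X_-\theta/\theta^\top S_-$ are a positive multiple of $\theta$, so the last observation in (i) applies.
\end{proof}

We shall use the process
\[
  \Gamma:=YW^H+\int\Phi^H\,dA.
\]

\begin{proof}[Proof of Lemma~\ref{le:basic}]
Adding $\zeta^\top S_T$ to $H$ adds $\zeta^\top S$ to $W^H$, $\zeta^\top\xi$ to $\Phi^H$ and $\zeta^\top M$ to $\Gamma$, and $M^{\tau_n}$ is a martingale. All these objects are positively homogeneous in $H$. We may thus assume $0\leq H\leq1$, and then $0\leq\Phi^H\leq1$ by Lemma~\ref{le:drift}(ii). From~\eqref{eq:optDec}, Lemma~\ref{le:drift}(i) and $d(YC)=C_-\,dY+Y\,dC$, we see that
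\[
  \Gamma+\int(\theta^{*\top}\xi-\Phi^H)\,dA+\int Y\,dC
\]
is a local martingale. Both integrals are increasing and $\Gamma\geq0$, so $\Gamma$ is a supermartingale. Hence $E[\Gamma_{\tau_n}]$ decreases, the limit in~\eqref{eq:Pi} exists, and
\begin{equation}\label{eq:PiGamma}
  \Pi_+(Y,H)=\lim_nE[\Gamma_{\tau_n}].
\end{equation}
Let $(\tau'_m)$ be another reducing sequence. As $\Gamma^{\tau_n}$ is of class (D), we have $E[\Gamma_{\tau_n}]=\lim_mE[\Gamma_{\tau_n\wedge\tau'_m}]\geq\lim_mE[\Gamma_{\tau'_m}]$, and by symmetry the two limits agree. Formula~\eqref{eq:transl} follows from the first sentence of the proof. Finally, $W^H$ is increasing and sublinear in $H$, and $\Phi^H$ inherits these properties.
\end{proof}

\begin{Lemma}\label{le:hedge}
Let $X$ be admissible with holdings $\vt$ and $X_T\geq H$. Then
\begin{equation}\label{eq:hedge}
  \Pi_+(Y,H)+E[Y_T(X_T-H)]\leq X_0Y_0.
\end{equation}
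Equality holds if and only if $\vt^\top\xi=\Phi^H$ $\mu^Y$-a.e.\ and $Y(X-W^H)$ is of class~(D).
\end{Lemma}

\begin{proof}
We may assume $0\leq H\leq1$. Let $(\tau_n)$ reduce $Y$ and $XY$, and set
\[
  \Psi:=\Big(XY+\int\vt^\top\xi\,dA\Big)-\Gamma=Y(X-W^H)+\int(\vt^\top\xi-\Phi^H)\,dA.
\]
Both terms on the right are nonnegative. By Lemma~\ref{le:drift}(i) and~\eqref{eq:PiGamma}, $X_0Y_0-\Pi_+(Y,H)$ equals
\begin{align*}
  \lim_nE[\Psi_{\tau_n}]={}&E[Y_T(X_T-H)]+\int(\vt^\top\xi-\Phi^H)\,d\mu^Y\\
  &+\lim_nE\big[Y_{\tau_n}(X_{\tau_n}-W^H_{\tau_n})1_{\{\tau_n<T\}}\big].
\end{align*}
This gives~\eqref{eq:hedge}. The last limit vanishes if $Y(X-W^H)$ is of class (D). Conversely, if it vanishes, then $\Psi_{\tau_n}\to\Psi_T$ in $L^1$. Since $\Psi^{\tau_n}$ is a submartingale, it follows that $0\leq\Psi_t\leq E[\Psi_T|\cF_t]$, and so $Y(X-W^H)$ is of class~(D).
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{se:proof}

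The central step is the following semicontinuity property. We first derive the results of Section~\ref{se:main} from it.

\begin{Lemma}\label{le:semicont}
Let $Z^n\in\sZ$ satisfy $Z^n_0\to y\in[0,\infty)$. There exist $\tilde Z^n\in\operatorname{conv}(Z^n,Z^{n+1},\dots)$ and $Y\in\sY$ such that $Y_0\leq y$, $\tilde Z^n_T\to Y_T$ a.s.\ and, for every claim $H$,
\[
  \limsup_nE[\tilde Z^n_TH]\leq\Pi_+(Y,H)+(y-Y_0)W^H_0.
\]
\end{Lemma}

\subsection{Solution of the Dual Problem}

We work in the original units. Let $e'$ be any claim and $Y\in\sY$. If $X$ is admissible with $X_0=0$ and $e'+X_T\geq0$, then Lemma~\ref{le:hedge} for $H=-e'$ gives
\begin{equation}\label{eq:weak}
\begin{split}
  E[U(e'+X_T)]&\leq E[V(Y_T)]+E[Y_T(e'+X_T)]\\
  &\leq E[V(Y_T)]+\Pi_-(Y,e').
\end{split}
\end{equation}
Here $E[V(Y_T)]>-\infty$ because $V(y)\geq U(1)-y$. Thus the last expression bounds $u(e')$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
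Let $r\in\sP(H|e)$ and $H':=H-r$. We construct $Y\in\sY$ such that $u(e)=E[V(Y_T)]+\Pi_-(Y,e)$ and
\begin{equation}\label{eq:supergrad}
  \Pi_-(Y,e+\alpha H')\leq\Pi_-(Y,e),\quad\alpha\in\R.
\end{equation}
Since $H=0$, $r=0$ is always a possible choice, this proves~\eqref{eq:dual}.

For $n\geq1$, consider the pairs $(g,\alpha)\in L^\infty\times[-1,1]$ with $1/n\leq g\leq n$. They form a convex weak$^*$ compact set. The function
\[
  E[U(g)]+E[Z_T(e+\alpha H'-g)]
\]
is concave and weak$^*$ upper semicontinuous on this set, and affine in $Z\in\sZ$. Its infimum over $Z$ is $-\infty$ unless $E_Q[g-e-\alpha H']\leq0$ for all $Q\in\sM$. In the latter case the infimum is $E[U(g)]$, and $g-e-\alpha H'$ can be superhedged at no cost, so that $E[U(g)]\leq u(e+\alpha H')\leq u(e)$. The minimax theorem~\cite{Fan} therefore yields $Z^n\in\sZ$ with
\begin{equation}\label{eq:minimax}
  E[V_n(Z^n_T)]+E[Z^n_Te]+\big|E[Z^n_TH']\big|\leq u(e)+1/n,
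\end{equation}
where $V_n(y):=\max_{x\in[1/n,n]}\{U(x)-xy\}$. The functions $V_n$ are convex and increase to $V$, and
\begin{equation}\label{eq:Vn}
  V_n(y)\geq U(1/l)-y/l,\quad n\geq l.
\end{equation}
Take $l$ with $1/l<\underline{e}$. As $E[Z^n_Te]\geq Z^n_0\underline{e}$, we see that $(Z^n_0)$ is bounded.

Passing to a subsequence, we have $Z^n_0\to y$. Let $\tilde Z^n$ and $Y$ be given by Lemma~\ref{le:semicont}. Along a further subsequence, $E[\tilde Z^n_Te]$ and $E[\tilde Z^n_TH']$ have finite limits $\ell$ and $\ell'$. By convexity, \eqref{eq:minimax} holds for $\tilde Z^n$ with $V_l$ in place of $V_n$, for all $l\leq n$. Fatou's lemma and~\eqref{eq:Vn} give $\liminf_nE[V_l(\tilde Z^n_T)]\geq E[V_l(Y_T)]-y/l$. Letting $l\to\infty$ and using~\eqref{eq:weak}, we obtain
\[
  E[V(Y_T)]+\ell+|\ell'|\leq u(e)\leq E[V(Y_T)]+\Pi_-(Y,e).
\]
In particular, $E[V(Y_T)]$ is finite. On the other hand, Lemma~\ref{le:semicont} for the claim $-e$ states that
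\[
  \ell\geq\Pi_-(Y,e)+(y-Y_0)\underline{e}.
\]
Hence $\ell'=0$, $Y_0=y$, $\ell=\Pi_-(Y,e)$, and $u(e)=E[V(Y_T)]+\Pi_-(Y,e)$. The same lemma for $-(e+\alpha H')$ now gives $\Pi_-(Y,e+\alpha H')\leq\ell+\alpha\ell'$, which is~\eqref{eq:supergrad}.

Conversely, let $r\in\R$ and suppose that some minimizer $Y$ satisfies~\eqref{eq:supergrad} with $H'=H-r$. Then~\eqref{eq:weak} with $e'=e+\alpha H'$ shows $r\in\sP(H|e)$. By~\eqref{eq:transl}, condition~\eqref{eq:supergrad} means that $rY_0$ is a supergradient at zero of the concave function $\alpha\mapsto\Pi_-(Y,e+\alpha H)$. This proves~\eqref{eq:prices}, provided that $Y_0>0$ for all minimizers.

If $Y_0=0$, then $Y\equiv0$ and $u(e)=V(0)=U(\infty)$, so $U(\infty)<\infty$. But the attainable variables $e+X_T\geq0$ are bounded in $L^1(Q)$ for $Q\in\sM$, hence in probability. As $U$ is strictly increasing, $u(e)<U(\infty)$, a contradiction.
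\end{proof}

\begin{proof}[Proof of Corollaries~\ref{co:optimality} and~\ref{co:cash}]
By the theorem, $X$ and $Y$ are both optimal if and only if both inequalities in~\eqref{eq:weak} are equalities for $e'=e$. Together with Lemma~\ref{le:hedge} and the existence of a minimizer, this is Corollary~\ref{co:optimality}.

For $e\equiv x_0$, it follows that every minimizer satisfies $Y_T=U'(\hX_T)$ and $E[Y_T\hX_T]=x_0Y_0$. The supermartingale $\hX Y$ is thus a martingale, and $Y=\hY$. By~\eqref{eq:transl} and positive homogeneity, $D(\hY,H)=\Pi_-(\hY,H)$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:semicont}: Approximation by Self-Financing Hedges}\label{se:semicont}

We return to the normalization~\eqref{eq:normal}. By~\eqref{eq:transl} and homogeneity it suffices to treat claims with $0\leq H\leq1$, and we write $W$ and $\Phi$ for $W^H$ and $\Phi^H$. A \emph{hedge from $\sigma$} is a process
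\[
  X=v+(\psi1_{]\sigma,T]})\sint S\quad\mbox{such that}\quad X\geq W\mbox{ on }[\sigma,T],
\]
where $\sigma$ is a stopping time, $v$ is bounded and $\cF_\sigma$-measurable, and $\psi\in L(S)$.

\begin{Lemma}\label{le:approx}
Let $Y\in\sY$ and $\eps>0$. There exist stopping times $0=\sigma_0\leq\dots\leq\sigma_m$ and hedges $X^k$ from $\sigma_k$ such that
\[
  E[Y_{\sigma_m}W_{\sigma_m}]+\sum_{k=0}^{m-1}E\big[Y_{\sigma_k}X^k_{\sigma_k}-Y_{\sigma_{k+1}}X^k_{\sigma_{k+1}}\big]\leq\Pi_+(Y,H)+\eps.
\]
\end{Lemma}

\begin{proof}
Fix $\eta\in(0,1)$. By~\eqref{eq:PiGamma}, there is a stopping time $\tau$ such that $Y^\tau$ and $(YX^*)^\tau$ are of class (D) and $E[\Gamma_\tau]\leq\Pi_+(Y,H)+\eta$.

As majorants can be pasted, $\Phi$ is the decreasing limit of a sequence $\theta_n^\top\xi\leq1$ with majorants $\theta_n$. We can make $\theta_n$ bounded by replacing it with $\one$ where it is large. Dominated convergence thus gives a bounded majorant $\theta$ with
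\[
  \int(\theta^\top\xi-\Phi)\,d\mu^Y\leq\eta.
\]
Its cost $a:=\theta^\top S_-$ satisfies $W_-\leq a\leq K$ for some constant $K\geq1$. Note that $0\leq\theta^{*\top}\xi\leq\vt^{*\top}\xi\in L^1(\mu^Y)$. Simple predictable processes are dense for convergence in $\mu^Y$-measure. Hence there is a simple predictable process $a'$ with values in $[0,K]$, constant on the intervals $(t_l,t_{l+1}]$ of a finite deterministic partition, such that
\[
  \int_O(\theta^{*\top}\xi+K+3)\,d\mu^Y\leq\eta,\quad\mbox{where }O:=\{|a-a'|>\eta\}.
\]

Set $\psi:=\theta1_{O^c}+\theta^*1_O$ and $J:=\psi\sint S$. Starting from $\sigma_0=0$, let $\sigma_{k+1}$ be the minimum of $\tau$, the first $t_l>\sigma_k$, and
\[
  \inf\big\{t>\sigma_k:\ |J_t-J_{\sigma_k}|>\eta\mbox{ or }|W_t-W_{\sigma_k}|>\eta\big\}.
\]
Since $J$ and $W$ are c\`adl\`ag, $\sigma_k=\tau$ for large $k$, a.s. Let $X^k$ start at $\sigma_k$ from
\[
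  v_k:=\max\{a'_{\sigma_k+},W_{\sigma_k}\}+2\eta\qquad(a'_{T+}:=0)
\]
and use the integrand $\psi$ on $]\sigma_k,\sigma_{k+1}]$ and $\theta^*$ afterwards. On $]\sigma_k,\sigma_{k+1}]$ we have $|X^k_--v_k|\leq\eta$, $|W_--W_{\sigma_k}|\leq\eta$ and $a'=a'_{\sigma_k+}$. Using $W_-\leq a$, we deduce that on this interval,
\begin{equation}\label{eq:leftLimits}
  a\leq X^k_-\leq a+4\eta\ \mbox{ on }O^c,\qquad W_-\leq X^k_-\leq K+3\ \mbox{ on }O.
\end{equation}
In both cases $X^k_-\geq\psi^\top S_-$, and so
\[
  X^k=X^k_-+\psi^\top\Delta S\geq\psi^\top S\geq W.
\]
After $\sigma_{k+1}$, the difference $X^k-W$ increases by~\eqref{eq:optDec} and~\eqref{eq:thetaStar}. Thus $X^k$ is a hedge from $\sigma_k$.

The jump $\psi^\top\Delta S$ is bounded on $O^c$ and equals $\Delta X^*\leq X^*$ on $O$. Therefore $YX^k$ is of class (D) on $[\sigma_k,\sigma_{k+1}]$, and Lemma~\ref{le:drift}(i) with~\eqref{eq:holdings} yields
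\[
  E\big[Y_{\sigma_k}X^k_{\sigma_k}-Y_{\sigma_{k+1}}X^k_{\sigma_{k+1}}\big]=E\Big[\int_{]\sigma_k,\sigma_{k+1}]}\big(\psi^\top\xi+X^k_--\psi^\top S_-\big)\,dA\Big].
\]
By~\eqref{eq:leftLimits}, the integrand is at most $\theta^\top\xi+4\eta$ on $O^c$ and at most $\theta^{*\top}\xi+K+3$ on $O$. For every $m$, the sum over $k<m$ is thus bounded by
\[
  E\Big[\int_0^\tau\Phi\,dA\Big]+2\eta+4\eta E[A_T].
\]
Moreover, $E[Y_{\sigma_m}W_{\sigma_m}]\to E[Y_\tau W_\tau]$ as $m\to\infty$. The assertion follows by taking $\eta$ small and then $m$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:semicont}]
We construct $Y$ as in~\cite[Lemma~5.2]{FK}. Let $\D_j=\{iT2^{-j}:0\leq i\leq2^j\}$ and $\D=\bigcup_j\D_j$. Koml\'os' lemma and a diagonal argument give convex combinations, again denoted by $Z^n$, such that $Z^n_t\to Y^\circ_t$ a.s.\ for all $t\in\D$. By Fatou's lemma, $(X_tY^\circ_t)_{t\in\D}$ is a supermartingale for every wealth process $X\geq0$. Let $Y_t$ be the right limit of $Y^\circ$ for $t<T$ and $Y_T:=Y^\circ_T$. Then $Y\in\sY$ and $Y_0\leq y$, and $Y$ does not depend on $H$.

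Take $\sigma_k$ and $X^k$ from Lemma~\ref{le:approx}, and put $\Sigma^k:=X^k-W\geq0$ on $[\sigma_k,T]$. Let $\sigma_k^j$ be the first point of $\D_j$ strictly after $\sigma_k$, or $T$ if $\sigma_k=T$. Fix $j$ and $k<m$, and write $\rho=\sigma^j_k$ and $\rho'=\sigma^j_{k+1}$. We split the mass of $Z^n$ at time $\rho$ by means of the $\cF_\rho$-measurable weight
\[
  \gamma_n:=1\wedge(Y^\circ_\rho/Z^n_\rho).
\]
The process $Z^n(W+\gamma_n\Sigma^k)=(1-\gamma_n)Z^nW+\gamma_nZ^nX^k$ is a supermartingale on $[\rho,T]$. Hence
\[
  E[Z^n_{\rho'}W_{\rho'}]-E[Z^n_\rho W_\rho]\leq E[\gamma_nZ^n_\rho\Sigma^k_\rho]-E[\gamma_nZ^n_{\rho'}\Sigma^k_{\rho'}].
\]
Here $\gamma_nZ^n_\rho\leq Y^\circ_\rho$. Furthermore $\gamma_nZ^n_{\rho'}\to Y^\circ_{\rho'}$ a.s., because $\gamma_n\to1$ on $\{Y^\circ_\rho>0\}$ while $Y^\circ_{\rho'}=0$ on $\{Y^\circ_\rho=0\}$. We apply Fatou's lemma, sum over $k$, and use the supermartingale property of $Z^nW$ before $\sigma^j_0$ and after $\sigma^j_m$. This gives
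\begin{equation}\label{eq:sum}
  \limsup_nE[Z^n_TH]\leq yW_0+\sum_{k=0}^{m-1}E\Big[(Y^\circ\Sigma^k)_{\sigma^j_k}-(Y^\circ\Sigma^k)_{\sigma^j_{k+1}}\Big].
\end{equation}

For $i\in\{k,k+1\}$, the times $\sigma_i^j$ decrease to $\sigma_i$ as $j\to\infty$. By Fatou's lemma again, the variables $(Y^\circ X^k)_{\sigma^j_i}$, $j\geq1$, form a nonnegative backward supermartingale whose expectations are bounded by $y\|X^k_{\sigma_k}\|_\infty$. They are therefore uniformly integrable. Since $0\leq\Sigma^k\leq X^k$, it follows that $(Y^\circ\Sigma^k)_{\sigma^j_i}\to(Y\Sigma^k)_{\sigma_i}$ in $L^1$. In the limit, the terms of the sum that contain $W$ telescope, and the right-hand side of~\eqref{eq:sum} becomes
\[
  (y-Y_0)W_0+E[Y_{\sigma_m}W_{\sigma_m}]+\sum_{k=0}^{m-1}E\big[Y_{\sigma_k}X^k_{\sigma_k}-Y_{\sigma_{k+1}}X^k_{\sigma_{k+1}}\big].
\]
This is at most $(y-Y_0)W_0+\Pi_+(Y,H)+\eps$, and $\eps>0$ was arbitrary.
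\end{proof}

\section{Exponential L\'evy Models}\label{se:levy}

Let $S^i=S^i_0\cE(R^i)$ with $S^i_0>0$ for $1\leq i\leq d$. Here $R$ is a L\'evy process relative to $(\cF_t)$, with $\Delta R^i>-1$ and triplet $(b,c,F)$ for a cut-off function $h$. We use the following conditions in this section.

\begin{Assumptions}\label{as:levy}\hspace{1em}
\begin{enumerate}
\item The support of $F$ is $[-1,\infty)^d$.
\item $U(x)=x^p/p$ with $p\in(-\infty,0)\cup(0,1)$, and $e\equiv x_0>0$.
\item If $p>0$, then $\int_{\{|x|>1\}}|x|^p\,F(dx)<\infty$.
\end{enumerate}
\end{Assumptions}

For $d=1$, (i) holds in the Merton, Kou, variance gamma and normal inverse Gaussian models. It implies $\sM\neq\emptyset$, by Step~1 in the proof of Lemma~\ref{le:levyW} below. It also implies that the portfolio proportions which keep wealth nonnegative form the simplex $\mathscr{C}^0=\{\pi\in\R^d_+:\sum_i\pi^i\leq1\}$. By \cite[Theorem~3.2, Proposition~3.6]{Nutz}, $u(x_0)$ is finite and attained by $\hX=x_0\cE(\hpi^\top R)>0$, where the constant vector $\hpi$ maximizes
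\[
  \fg(\pi):=\pi^\top b+\tfrac{p-1}{2}\pi^\top c\pi+\int\big\{p^{-1}(1+\pi^\top x)^p-p^{-1}-\pi^\top h(x)\big\}\,F(dx)
\]
over $\mathscr{C}^0$. Corollary~\ref{co:cash} therefore applies, with
\[
  \hY_t=\exp\big(p\fg(\hpi)(T-t)\big)\hX_t^{p-1}.
\]

Each $\hY S^i$ is a supermartingale and, up to a constant factor, the exponential of a L\'evy process. Hence there are numbers $\lambda^i\geq0$ such that
\begin{equation}\label{eq:lambdaMart}
  \exp(\lambda^it)\hY_tS^i_t\mbox{ is a martingale},\quad0\leq i\leq d.
\end{equation}
The formula for exponential moments \cite[Theorem~25.17]{Sato} shows that the integral in
\[
  \nabla\fg(\hpi):=b+(p-1)c\hpi+\int\big\{x(1+\hpi^\top x)^{p-1}-h(x)\big\}\,F(dx)
\]
converges absolutely and that
\begin{equation}\label{eq:lambda}
  \lambda^0=\hpi^\top\nabla\fg(\hpi),\qquad\lambda^i=\lambda^0-\nabla\fg(\hpi)^i,\quad1\leq i\leq d.
\end{equation}
Thus $\lambda^i$ is the rate at which $\fg$ decreases when wealth is shifted from $\hpi$ into asset $i$. We call
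\[
  I:=\{0\leq i\leq d:\ \lambda^i>0\}
\]
the set of \emph{rejected} assets. With $\hpi^0:=1-\sum_{i\geq1}\hpi^i$, we have $\sum_{i=0}^d\hpi^i\lambda^i=0$. So an asset that is held is never rejected, and $|I|\leq d$.

A \emph{payoff} is a continuous, positively homogeneous function $f:\R^{d+1}_+\to\R$. Examples are the put $(Kz^0-z^i)^+$ and the usual call, basket, spread and best-of options. Let $f_+$ be the concave and $f_-$ the convex envelope of $f$. These are again payoffs, as the envelopes of a continuous function on a simplex are continuous. With $G:=(1,\cE(R^{c,1}),\dots,\cE(R^{c,d}))$, where $R^c$ is the continuous martingale part of $R$, we define the Black--Scholes operator
\[
  \sT_tf(z):=E[f(zG_t)].
\]
It is the identity if $c=0$.

\begin{Thm}\label{th:levy}
Let Assumptions~\ref{as:levy} hold and let $f$ be a payoff.
\begin{enumerate}
\item $\sP(f(S_T)|x_0)=[r_-,r_+]$, where
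\begin{equation}\label{eq:levyPrice}
  r_\pm=\frac{1}{\hY_0}E\Big[\hY_Tf(S_T)+\int_0^T\hY_t\,\sT_{T-t}f_\pm\big(\lambda^0,\lambda^1S^1_t,\dots,\lambda^dS^d_t\big)\,dt\Big].
\end{equation}
\item $r_-=r_+$ if and only if $f$ is linear on $\{z\in\R^{d+1}_+:z^i=0\mbox{ for }i\notin I\}$. In particular, all payoffs have a unique price if and only if $|I|\leq1$.
\item With $q=p/(p-1)$, the $q$-optimal equivalent local martingale measure exists if and only if $I=\emptyset$, that is, $\nabla\fg(\hpi)=0$.
\end{enumerate}
\end{Thm}

Here $q$-optimal means that $E[-q^{-1}(dQ/dP)^q]$ is finite and minimal. If $\lambda^0>0$, the integral in~\eqref{eq:levyPrice} describes a crash at rate $\lambda^0$ which multiplies the $i$th price by $\lambda^i/\lambda^0$. If $\lambda^0=0$ and $I\neq\emptyset$, it describes a jump of the rejected assets to infinity.

The proof requires the superhedging price. For $d=1$, formulas of the following type are known from~\cite{EJ,BJ,Jakubenas}.

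\begin{Lemma}\label{le:levyW}
Let $H=f(S_T)$ and $w(t,z):=\sT_{T-t}f_+(z)$. Then $W^H_t=w(t,S_t)$ for $t<T$. If $Y\in\sY$ and $\mu^Y\ll P\otimes dt$, then $\Phi^H_t=w(t,\xi_t)$.
\end{Lemma}

\begin{proof}
\emph{Step 1: Removing the jumps.} We construct $Q^n\in\sM$ such that
\begin{equation}\label{eq:Qn}
  E_{Q^n}[g(S_T)|\cF_t]\to\sT_{T-t}g(S_t)\quad\mbox{for every payoff }g.
\end{equation}
Let $k'_n(x)=1$ for $|x|\leq1/n$ and $k'_n(x)=\delta_n\exp(-|x|)$ otherwise, with $\delta_n>0$ so small that $\int|x|^2k'_n\,dF\to0$. Put $m_n:=b+\int\{xk'_n(x)-h(x)\}\,F(dx)$. For $\eps\in(0,1)$, consider the $2d$ balls of radius $\eps/(8d)$ centered on the coordinate axes at distance $\eps/2$ from the origin. Each has positive $F$-measure, and the convex hull of their $F$-barycenters contains the ball of radius $\eps/(4\sqrt d)$ around the origin. Hence some nonnegative combination $k''_n$ of their indicators satisfies
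\[
  \int xk''_n\,dF=-m_n,\qquad\int|x|^2k''_n\,dF\leq4\sqrt d\,\eps|m_n|.
\]
We choose $\eps=\eps_n$ with $\eps_n|m_n|\to0$.

The function $k_n:=k'_n+k''_n$ is bounded, strictly positive, and equal to one near the origin. By Girsanov's theorem (\cite[III.3.24]{JS}, \cite[Theorem~33.1]{Sato}), there is $Q^n\sim P$ under which $R$ is a L\'evy process with mean zero, the same Brownian part $R^c$, and L\'evy measure $k_nF$. Then $Q^n\in\sM$ and $S^i=S^i_0G^i\cE(R^i-R^{c,i})$. Under $Q^n$, the last factor is independent of $G$, with mean one and variance $\exp(t\int|x^i|^2k_n\,dF)-1\to0$. Since the increments are independent and $g$ is continuous with linear growth, \eqref{eq:Qn} follows.

\emph{Step 2: The upper bound.} Let $f^\eps(z):=E[f_+(zL)]$, where $L$ has independent lognormal coordinates with mean one and variance $\eps$. Then $f^\eps$ is a concave payoff, and $f^\eps\to f_+$ uniformly on the simplex as $\eps\to0$. On the open orthant $f^\eps$ is smooth, and each of its derivatives in the variables $\log z^i$ is $O(|z|)$. Therefore $w^\eps(t,z):=\sT_{T-t}f^\eps(z)$ is concave in $z$ and a classical solution of
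\[
  \partial_tw^\eps+\tfrac12\sum_{i,j=1}^dc^{ij}z^iz^j\partial_{ij}w^\eps=0.
\]
By It\^o's formula and concavity, $w^\eps(t,S_t)$ is a wealth process minus an increasing process. It is bounded in modulus by a multiple of $N$, and hence a supermartingale under each $Q\in\sM$. Letting $\eps\to0$ gives $W^H_t\leq w(t,S_t)$ for all $t$.

\emph{Step 3: Majorants dominate on the whole orthant.} Let $v(t,z)$ be continuous, positively homogeneous in $z$, and such that $W^H_t\geq v(t,S_t)$ for $t<T$. Let $\theta$ be a majorant. The compensation formula shows that the inequality $\theta_t^\top z\geq v(t,z)$ holds at $z=(1,S^1_{t-}(1+x^1),\dots,S^d_{t-}(1+x^d))$ for $P\otimes dt\otimes F$-a.e.\ $(\omega,t,x)$. By the full support, continuity and homogeneity,
\begin{equation}\label{eq:orthant}
  \theta_t^\top z\geq v(t,z)\quad\mbox{for all }z\in\R^{d+1}_+,\quad P\otimes dt\mbox{-a.e.}
\end{equation}

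\emph{Step 4: The lower bound.} By~\eqref{eq:Qn}, Step~3 applies to $v(t,\cdot)=\sT_{T-t}f$. Taking $\theta=\theta^*$ from~\eqref{eq:thetaStar}, we find that $W^H_{t-}$ dominates the concave envelope of $v(t,\cdot)$ at $S_{t-}$, for a.e.\ $t$. As $t\uparrow T$, $v(t,\cdot)$ tends to $f$ uniformly on the simplex, and so its envelope tends to $f_+$. Since $\Delta S_T=0$ a.s., we obtain $W^H_{T-}\geq f_+(S_T)$. Thus $W^H_t\geq E_{Q^n}[f_+(S_T)|\cF_t]$ for $t<T$, and~\eqref{eq:Qn} for $g=f_+$ gives $W^H_t\geq w(t,S_t)$.

\emph{Step 5: Computation of $\Phi^H$.} Now~\eqref{eq:orthant} holds with $v=w$, whence $\Phi^H_t\geq w(t,\xi_t)$. For a rational vector $\zeta$, let $T_\zeta$ be the closed set of times $t$ such that $\zeta^\top z\geq w(t,z)$ for all $z$. The process equal to $\zeta$ on $T_\zeta$ and to a large multiple of $\one$ elsewhere is a majorant. Hence $\Phi^H_t\leq\inf\{\zeta^\top\xi_t:\zeta\mbox{ rational},\ t\in T_\zeta\}$. This infimum equals $w(t,\xi_t)$ because $w(t,\cdot)$ is a concave payoff.
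\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:levy}]
(i)~~By~\eqref{eq:lambdaMart}, $\hY N$ is of class (D) and $\xi\,dA=dB=\hY_-\lambda S_-\,dt$. We insert this and Lemma~\ref{le:levyW} into~\eqref{eq:Pi}, for $f$ and for $-f$, and apply Corollary~\ref{co:cash}.

(ii)~~The case $I=\emptyset$ is clear. Otherwise, $r_+-r_-$ is the integral of $f_+-f_-$ against a nonzero positive measure carried by the relative interior of the face in question. The function $f_+-f_-$ is nonnegative and concave, so it is either strictly positive on that relative interior or zero on the whole face. Taking envelopes commutes with restriction to a face. Hence the second alternative holds if and only if $f$ is linear there. Every payoff is linear on a ray, whereas $\min\{z^i,z^j\}$ is not linear on the face if $i,j\in I$ are distinct.

(iii)~~If $\lambda=0$, then $\hY\in\sZ$, and its minimality in~\eqref{eq:dual} shows that it defines the $q$-optimal measure. Conversely, by \cite[Theorem~2.2(iv)]{KS}, the dual infimum over deflators equals the infimum over equivalent local martingale measures. If the latter is attained, then $\hY_0$ times the optimal density process is a minimizer in~\eqref{eq:dual} and so equals $\hY$. Thus $\hY S$ is a local martingale and $\lambda=0$.
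\end{proof}

\begin{Example}
(a)~~Let $d=1$ and $E[|R_T|]<\infty$. Write $m=E[R_T]/T$ for the expected rate of return and $\gamma=1-p$ for the relative risk aversion. If
\[
  m-\gamma c-\int x\{1-(1+x)^{-\gamma}\}\,F(dx)>0,
\]
then $\hpi=1$ and the left-hand side is $\lambda^0$. There is no $q$-optimal measure, but the put with strike $K$ has the unique price
\[
  E[\hY_T(K-S^1_T)^+]/\hY_0+K\big(1-\exp(-\lambda^0T)\big).
\]
The part of the risk premium that the investor cannot exploit by borrowing is priced as a default intensity, although the stock never defaults.

(b)~~Let $d=2$ and $\int_{\{|x|>1/2\}}(1+|x|)(1+x^1)^{p-1}\,F(dx)<\infty$. At the point $(1,0)$, the expressions~\eqref{eq:lambda} for $\lambda^0$ and $\lambda^2$ are strictly positive once $b^1$ and $b^1-b^2$ are large enough. For this open set of drifts, concavity of $\fg$ gives $\hpi=(1,0)$ and $I=\{0,2\}$. For the put $f(z)=(Kz^0-z^2)^+$ on the second asset, $f_-=f$ and $f_+(z)=Kz^0$. The spread is strictly positive; when $c=0$, it equals
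\[
  r_+-r_-=\frac{1}{\hY_0}\int_0^TE\big[\hY_t\min\{\lambda^0K,\lambda^2S^2_t\}\big]\,dt.
\]
\end{Example}

\begin{Remark}
The drift condition in \cite[Theorem~6.1]{Nutz} reads $\lambda^0=0$ in our notation. It characterizes the martingale property of $\hY$. For $\hY$ to define a martingale measure for $S$, the other $\lambda^i$ must vanish as well. For instance, if $d=1$ and $E[R_T]<0$, then $\hpi=0$ and $\hY$ is constant, but $\lambda^1=-E[R_T]/T>0$.
\end{Remark}

\section{Extension to General Utility for One Risky Asset}\label{se:oneAsset}

The uniqueness of prices for $d=1$ depends neither on the L\'evy structure nor on power utility. It is enough that the optimal strategy involves no borrowing and no short sales. This is automatic under Assumption~\ref{as:levy}(i).

\begin{Prop}
In the setting of Corollary~\ref{co:cash}, let $d=1$ and $S^1>0$, and suppose that $\hX$ has nonnegative holdings. Then for every payoff $f$, the claim $f(S_T)$ has a unique marginal price $r$, given by
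\[
  \hY_0r=E[\hY_Tf(S_T)]+f(1,0)\big(\hY_0-E[\hY_T]\big)+f(0,1)\big(\hY_0S^1_0-E[\hY_TS^1_T]\big).
\]
\end{Prop}

\begin{proof}
The functional $\Lambda(H):=\Pi_+(\hY,H)-E[\hY_TH]$ is increasing and sublinear. We first show that $\Lambda(1\wedge S^1_T)=0$.

For small $\delta>0$, let $\sigma\in[0,T]\cup\{\infty\}$ be the first exit time of $S^1$ from $[\delta,1/\delta]$. Optional sampling gives
\[
  E_Q[(1\wedge S^1_T)1_{\{\sigma\leq T\}}]\leq\delta+\delta S^1_0,\quad Q\in\sM.
\]
Up to $\sigma$, we have $\hX=x_0\cE(\varphi\sint S^1)$ for a predictable $\varphi$ with $0\leq\varphi\leq1/S^1_-\leq1/\delta$; we set $\varphi=0$ afterwards. On $\{\sigma=\infty\}$ the jumps satisfy $\varphi\Delta S^1\geq\delta^2-1$, and so
\[
  \log(\hX_T/x_0)\geq\varphi\sint S^1_T-K_\delta[S^1,S^1]_T
\]
for a constant $K_\delta$. By Burkholder's weak-type inequalities~\cite{Burkholder}, there is a universal constant $K_0$ such that
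\[
  Q\big[\delta|\varphi\sint S^1_T|>a\big]+Q\big[[S^1,S^1]_T^{1/2}>a\big]\leq K_0S^1_0/a,\quad a>0.
\]
Hence there is $K$ such that $Q[\sigma=\infty,\,K\hX_T<1]\leq\delta$ for all $Q\in\sM$. It follows that $(1\wedge S^1_T-K\hX_T)^+$ is superhedged by a wealth process $X'\geq0$ with $X'_0\leq\delta(2+S^1_0)$. We apply Lemma~\ref{le:hedge} to $K\hX+X'$. As $\hX\hY$ is a martingale, we get $0\leq\Lambda(1\wedge S^1_T)\leq\delta(2+S^1_0)\hY_0$, and we let $\delta\to0$.

By~\eqref{eq:transl}, it remains to treat $f$ with $f(1,0)=f(0,1)=0$. For each $\eps>0$ there is then a constant $K'$ such that $|f(S_T)|\leq\eps N_T+K'(1\wedge S^1_T)$. Thus $\Lambda(\pm f(S_T))\leq0$, and by sublinearity both numbers vanish. The assertion follows from Corollary~\ref{co:cash}.
\end{proof}

\section{Related Literature}\label{se:lit}

Duality with a bounded random endowment is due to Cvitani\'c et al.~\cite{CSW} and was extended to consumption by Karatzas and \v{Z}itkovi\'c~\cite{KZ}; both use finitely additive measures. Where the assumptions of~\cite{CSW} and ours both hold, a comparison of the two dual problems shows that $\Pi_-(Y,e)-E[Y_Te]$, for a minimizer $Y$, is the value that the singular part of their (unnormalized) optimizer assigns to $e$. Hugonnier and Kramkov~\cite{HK} avoid finitely additive measures by treating the number of claims as a variable. Their dual domain is defined by a polarity relation, and the value of the endowment is a parameter of it. Gu et al.~\cite{GLY} study the regular part of the optimizer in a Brownian filtration through limits of martingale densities, and Larsen et al.~\cite{LSZfacelift} show that a singular part occurs in a wide class of models.

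The closest work is Larsen et al.~\cite{LSZ}. For bounded claims and locally bounded prices, they describe $\sP(H|e)$ by the finitely additive optimizers and express the directional derivatives of $u$ through a linear control problem. They solve that problem under the assumption of unique superreplicability, which is not needed in Theorem~\ref{th:main} or Corollary~\ref{co:cash}. The penalty term in~\eqref{eq:minimax} is taken from their argument, and the truncation in the minimax step from~\cite{KS}. Hugonnier et al.~\cite{HKS} gave conditions for uniqueness and the first example of a nontrivial interval, and the sensitivity analysis of Kramkov and S\^{\i}rbu~\cite{KSirbu} works under such conditions. Our description still requires the superhedging price and the dual minimizers, and we do not claim that the minimizer is unique when the endowment is random.

The principle that singular multipliers reflect constraints induced at earlier times goes back to Rockafellar and Wets~\cite{RW}. Decreasing processes serve as multipliers for explicit borrowing constraints in He and Pag\`es~\cite{HP} and, for semimartingale models, in Mostovyi and S\^{\i}rbu~\cite{MS}. For continuous prices, the second term of~\eqref{eq:Pi} has this form (Example~\ref{ex:cont}). With jumps, $\xi$ can differ from the current prices, which is why the envelope $\Phi^H$ is needed. The interpretation of a supermartingale as the density of a measure with a finite lifetime is F\"ollmer's~\cite{Follmer}.

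For exponential L\'evy models, Hurd~\cite{Hurd} observed that the dual optimizer for logarithmic utility can be a strict supermartingale. The optimal portfolio for power utility, the formula for $\hY$ and its drift $\lambda^0$ are from Nutz~\cite{Nutz}, where the existence of $q$-optimal measures is related to the budget constraint. Theorem~\ref{th:levy} supplies the prices when these measures do not exist. The additional portfolio constraints and the intermediate consumption allowed in~\cite{Nutz} are not treated here.

\begin{thebibliography}{99}
\small

\bibitem{BJ}
N.~Bellamy and M.~Jeanblanc.
Incompleteness of markets driven by a mixed diffusion.
{\em Finance Stoch.}, 4:209--222, 2000.

\bibitem{Burkholder}
D.~L. Burkholder.
Martingale transforms.
{\em Ann. Math. Statist.}, 37:1494--1504, 1966.

\bibitem{CSW}
J.~Cvitani\'c, W.~Schachermayer, and H.~Wang.
Utility maximization in incomplete markets with random endowment.
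{\em Finance Stoch.}, 5:259--272, 2001. Erratum: 21:867--872, 2017.

\bibitem{Davis}
M.~H.~A. Davis.
Option pricing in incomplete markets.
In {\em Mathematics of Derivative Securities}, pages 216--226. Cambridge University Press, 1997.

\bibitem{DS}
F.~Delbaen and W.~Schachermayer.
The no-arbitrage property under a change of num\'eraire.
{\em Stochastics Stochastics Rep.}, 53:213--226, 1995.

\bibitem{EJ}
E.~Eberlein and J.~Jacod.
On the range of options prices.
{\em Finance Stoch.}, 1:131--140, 1997.

\bibitem{Fan}
K.~Fan.
Minimax theorems.
{\em Proc. Nat. Acad. Sci. U.S.A.}, 39:42--47, 1953.

\bibitem{Follmer}
H.~F\"ollmer.
The exit measure of a supermartingale.
{\em Z. Wahrsch. Verw. Gebiete}, 21:154--166, 1972.

\bibitem{FK}
H.~F\"ollmer and D.~Kramkov.
Optional decompositions under constraints.
{\em Probab. Theory Related Fields}, 109:1--25, 1997.

\bibitem{GLY}
L.~Gu, Y.~Lin, and J.~Yang.
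On the dual problem of utility maximization in incomplete markets.
{\em Stochastic Process. Appl.}, 126:1019--1035, 2016.

\bibitem{HP}
H.~He and H.~F. Pag\`es.
Labor income, borrowing constraints, and equilibrium asset prices.
{\em Econom. Theory}, 3:663--696, 1993.

\bibitem{HK}
J.~Hugonnier and D.~Kramkov.
Optimal investment with random endowments in incomplete markets.
{\em Ann. Appl. Probab.}, 14:845--864, 2004.

\bibitem{HKS}
J.~Hugonnier, D.~Kramkov, and W.~Schachermayer.
On utility-based pricing of contingent claims in incomplete markets.
{\em Math. Finance}, 15:203--212, 2005.

\bibitem{Hurd}
T.~R. Hurd.
A note on log-optimal portfolios in exponential L\'evy markets.
{\em Statist. Decisions}, 22, 2004.

\bibitem{JS}
J.~Jacod and A.~N. Shiryaev.
{\em Limit Theorems for Stochastic Processes}.
Springer, Berlin, 2nd edition, 2003.

\bibitem{Jakubenas}
P.~Jakub\.enas.
On option pricing in certain incomplete markets.
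{\em Proc. Steklov Inst. Math.}, 237:114--133, 2002.

\bibitem{KZ}
I.~Karatzas and G.~\v{Z}itkovi\'c.
Optimal consumption from investment and random endowment in incomplete semimartingale markets.
{\em Ann. Probab.}, 31:1821--1858, 2003.

\bibitem{Kramkov}
D.~Kramkov.
Optional decomposition of supermartingales and hedging contingent claims in incomplete security markets.
{\em Probab. Theory Related Fields}, 105:459--479, 1996.

\bibitem{KS}
D.~Kramkov and W.~Schachermayer.
The asymptotic elasticity of utility functions and optimal investment in incomplete markets.
{\em Ann. Appl. Probab.}, 9:904--950, 1999.

\bibitem{KSirbu}
D.~Kramkov and M.~S\^{\i}rbu.
Sensitivity analysis of utility-based prices and risk-tolerance wealth processes.
{\em Ann. Appl. Probab.}, 16:2140--2194, 2006.

\bibitem{LSZfacelift}
K.~Larsen, H.~M. Soner, and G.~\v{Z}itkovi\'c.
Facelifting in utility maximization.
{\em Finance Stoch.}, 20:99--121, 2016.

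\bibitem{LSZ}
K.~Larsen, H.~M. Soner, and G.~\v{Z}itkovi\'c.
Conditional Davis pricing.
{\em Finance Stoch.}, 24:565--599, 2020. arXiv:1702.02087.

\bibitem{LZ}
K.~Larsen and G.~\v{Z}itkovi\'c.
Stability of utility-maximization in incomplete markets.
{\em Stochastic Process. Appl.}, 117:1642--1662, 2007.

\bibitem{MS}
O.~Mostovyi and M.~S\^{\i}rbu.
Optimal investment and consumption with labor income in incomplete markets.
{\em Ann. Appl. Probab.}, 30:747--787, 2020.

\bibitem{Nutz}
M.~Nutz.
Power utility maximization in constrained exponential L\'evy models.
{\em Math. Finance}, 22:690--709, 2012. Cited according to arXiv:0912.1885, version of September 1, 2010.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
Stochastic convex programming: relatively complete recourse and induced feasibility.
{\em SIAM J. Control Optim.}, 14:574--589, 1976.

\bibitem{Sato}
K.-I. Sato.
{\em L\'evy Processes and Infinitely Divisible Distributions}.
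Cambridge University Press, 1999.

\end{thebibliography}
\end{document}
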